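# Optimal rates for stable hybrid mappings with repeated proximal steps and for general systems of variational inequalities of gradient type

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ be built by compositions and convex combinations from averaged proximal and gradient steps of convex functions on an infinite-dimensional real Hilbert space, where a function may be used several times. For every such construction we find the best order of the fixed point residual that a deterministic method can guarantee from $n$ values of $T$. It is $n^{-(2-2\theta/\pi)}$, where $\theta$ is the angle of the numerical range of an explicit matrix, taken after a combinatorial merging of repeated steps. Affine problems do not determine this order. The back-and-forth projection sweep over $k\ge3$ sets has optimal order $n^{-1-1/(k-1)}$, although $O(n^{-2})$ is attainable for affine sets. The rate $O(n^{-2})$ remains unattainable for convex sets with a common point. We also compute the exponent for the general system of variational inequalities with gradient operators, and give a strongly convergent hybrid steepest-descent scheme whose residuals have the optimal order.

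## 1. Introduction

Throughout, $H$ is an infinite-dimensional real Hilbert space, and $P_C$ is the metric projection onto a nonempty closed convex set $C\subset H$. For a proper lower semicontinuous convex function $\phi$ and $\lambda>0$, we put $J_{\lambda\phi}=(I+\lambda\partial\phi)^{-1}$.

In 2001, Yamada [25] proposed the hybrid steepest-descent method $x_{n+1}=(I-t_n\mu F)Tx_n$ for the problem of finding $\tilde x\in\operatorname{Fix}(T)$ with
$$\langle F\tilde x,x-\tilde x\rangle\ge0,\qquad\forall x\in\operatorname{Fix}(T),\tag{1.1}$$
where $T$ is nonexpansive and $F$ is Lipschitzian and strongly monotone. The method reaches the constraints only through values of $T$.

In 2008, Ceng, Wang and Yao [9] studied the general system of variational inequalities (GSVI), which asks for $(x^*,y^*)\in C\times C$ with
$$\langle\nu_1F_1y^*+x^*-y^*,x-x^*\rangle\ge0,\qquad\langle\nu_2F_2x^*+y^*-x^*,x-y^*\rangle\ge0,\qquad\forall x\in C.$$
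Here $F_j$ is $\zeta_j$-inverse-strongly monotone and $0<\nu_j<2\zeta_j$. They reduced it to the fixed point problem for
$$G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2).\tag{1.2}$$

Kong, Ceng, Liou and Wen [13] composed $G$ with a product $\Lambda^N$ of forward-backward steps and with a mapping derived from gradient projection. They proved strong convergence of an implicit hybrid steepest-descent scheme for the composite, and of an explicit one under weak asymptotic regularity. They gave no rate. Their work raises a question: how fast can *any* scheme based on such a composite mapping be?

Two extreme cases are understood. For nonexpansive $T$, Halpern's iteration gives $\|x_n-Tx_n\|=O(1/n)$ [16, 22]. Park and Ryu [21] showed that this is optimal, already for one resolvent of a maximal monotone operator. We therefore consider operators that are subdifferentials. For one gradient or proximal gradient step, the optimal order is $n^{-2}$ [12, 14, 19]. Cycles of three or more projections have no variational characterization [4], and for general composites we know of no published rate better than $O(1/n)$.

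For affine mappings, polynomial acceleration is governed by spectral sets [2, 20]. The numerical range of a product of projections lies in a Stolz domain [3]; see [24] for products of rank-one projections. A classical device is to repeat the steps in reverse order, which makes the linear part self-adjoint [6, 7].

In this paper, we answer the question for all *stable schemes* (Definition 2.1). These include all compositions and convex combinations of averaged proximal and gradient steps, with arbitrary repetitions, such as the two uses of $P_C$ in (1.2). Theorem 3.3 shows that the optimal order is $n^{-\alpha}$, with $\alpha\in(1,2]$ computable by linear algebra. It has the following consequences.

- A composition of proximal mappings $J_{\phi_a}$ has exponent $\min\{2,1+2/d\}$, where $d$ is the least cyclic period of its list of labels.
- Running a projection sweep over $k\ge3$ convex sets back and forth *lowers* the exponent, to $1+1/(k-1)$.
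- If the $F_j$ are gradients, then $G$ has exponent $2-\frac2\pi\arcsin\big(\frac12\sqrt{\nu_1/\zeta_1+\nu_2/\zeta_2}\big)$. If $C$ is affine, $O(n^{-2})$ is attainable.

The gap between affine and convex problems persists when the sets of the sweep have a common point (Corollary 3.7), although we do not find the exact exponent in that case. All lower bounds concern deterministic methods that see only values of $T$.

The proofs use several known ideas. Our matrices are analogues of Runge–Kutta tableaux [8]. The merging of steps and Lemma 2.5 are related to the reducibility of Hundsdorfer and Spijker [11] and to the rigidity theorem for balanced colorings of Golubitsky, Stewart and Török [10]. The upper bound combines weighted Zames–Falb multipliers [15, 26], fractional convolution weights [17], relative error resolvent steps [18] and recursive regularization [1]. The lower bound starts from resisting oracles [19, 21] and Szegő's form of Markov's inequality [23].

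## 2. Preliminaries

Real $m\times m$ matrices act blockwise on $H^m$, and $\mathbf 1=(1,\dots,1)$. Complex inner products are linear in the first variable. The letters $c,K$ denote positive constants that may change from line to line and do not depend on $n$ or on the instance.

**Definition 2.1.** A *scheme* $\mathcal S=(L,b,\chi)$ consists of a real lower triangular $m\times m$ matrix $L$ with positive diagonal, weights $b\in(0,\infty)^m$, and a label $\chi(i)$ for each *call* $i\in\{1,\dots,m\}$. An *instance* assigns a proper lower semicontinuous convex function $\phi_a$ to each label $a$. It defines a mapping $T$ by
$$y=x\mathbf 1-Lg,\qquad g_i\in\partial\phi_{\chi(i)}(y_i),\qquad Tx=x-\sum_ib_ig_i.\tag{2.1}$$
The vectors $y=y(x)$ and $g=g(x)$ are unique, because $y_i=J_{L_{ii}\phi_{\chi(i)}}(x-\sum_{j<i}L_{ij}g_j)$. We put
$$A=I-T,\qquad\beta=\sum_ib_i,\qquad\langle g,g'\rangle_b=\sum_ib_i\langle g_i,g_i'\rangle,\qquad Q(g)=\langle Lg,g\rangle_b.$$
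The scheme is *stable* if $Q$ is positive definite on $\mathbb R^m$.

An *elementary step* is a mapping $(1-\ell)I+\ell J_{\lambda\phi}$ with $0<\ell<2$. Projections are elementary steps. The convex functions $f$ on $H$ with $\zeta$-inverse-strongly monotone gradient are exactly those with $\zeta\nabla f=I-J_{\zeta\phi}$ for some $\phi$ [5, Theorem 18.15]. So $I-\nu\nabla f$ is an elementary step with $\ell=\nu/\zeta$ whenever $0<\nu<2\zeta$.

**Proposition 2.2.** *Every expression formed from elementary steps and $I$ by compositions and convex combinations with positive weights, and containing at least one step, is represented by a stable scheme.*

*Proof.* We show that $Q_0(g)=2Q(g)-(b^Tg)^2$ is positive definite. An elementary step has $L=\lambda$, $b=\ell\lambda$ and $Q_0(g)=\ell(2-\ell)\lambda^2g^2$. The identity has no calls.

A composition $T''T'$ has $b=(b',b'')$ and $Lg=(L'g',\,L''g''+(b'^Tg')\mathbf 1)$, so $Q_0=Q_0'+Q_0''$. A combination $tT'+(1-t)T''$ has $b=(tb',(1-t)b'')$ and $L=L'\oplus L''$, so $Q_0\ge tQ_0'+(1-t)Q_0''$. ∎

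From now on, $\mathcal S$ is stable. For a partition $\mathcal P$ of the calls, let $W_{\mathcal P}\subset\mathbb R^m$ consist of the vectors that are constant on its cells. Call $\mathcal P$ *balanced* if $\chi$ is constant on its cells and
$$L(W_{\mathcal P}\cap b^\perp)\subset W_{\mathcal P},\qquad\text{where } b^\perp=\{g:b^Tg=0\}.$$

There is a coarsest balanced partition. Start with the partition by labels. Given the current partition $\mathcal P$, separate $i$ and $j$ if $(Lg)_i\ne(Lg)_j$ for some $g\in W_{\mathcal P}\cap b^\perp$. This process stops at a balanced partition, and by induction every balanced partition refines each of its stages.

**Definition 2.3.** The *cells* of $\mathcal S$ are those of the coarsest balanced partition $\mathcal P$. The scheme is *irreducible* if all cells are singletons. Put $W=W_{\mathcal P}$, $V=W\cap b^\perp$ and
$$\theta=\max\{|\arg Q(z)|:\ 0\ne z\in V+iV\},\qquad\alpha=2-\frac{2\theta}\pi,$$
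with $\theta=0$ if $V=\{0\}$. We call $\alpha$ the *exponent* of $\mathcal S$. Stability gives $\theta<\pi/2$, so $\alpha\in(1,2]$.

Expansion in an orthonormal basis shows that $\operatorname{Re}Q(g)\ge c\|g\|^2$ for vectors with entries in any real or complex Hilbert space $E$. It also shows that $|\arg Q|\le\theta$ on $V\otimes E$.

A bar over an element of $H^m$ denotes $b$-weighted averaging over each cell. This is the $\langle\cdot,\cdot\rangle_b$-orthogonal projection onto $W\otimes H$. We put
$$v(x)=\bar g(x)-\beta^{-1}(Ax)\mathbf 1\in V\otimes H,\qquad\Phi(y)=\sum_ib_i\phi_{\chi(i)}(y_i).$$
The next lemma shows that calls in one cell nearly coincide when the residual is small.

**Lemma 2.4.** *For every instance and all $x,x'\in H$:*

(i) $\langle Ax-Ax',x-x'\rangle\ge c\|Ax-Ax'\|^2$;

(ii) $\|g(x)-v(x)\|+\|\bar y(x)-x\mathbf 1+Lv(x)\|\le K\|Ax\|$;

(iii) $\Phi(\bar y(x'))\ge\Phi(\bar y(x))+\langle\bar g(x),\bar y(x')-\bar y(x)\rangle_b-K\|Ax\|^2$.

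*Proof.* (i) Monotonicity gives $0\le\langle y-y',g-g'\rangle_b=\langle x-x',Ax-Ax'\rangle-Q(g-g')$. Now use stability.

(ii) Jensen's inequality and the subgradient inequality give
$$\Phi(y)\ge\Phi(\bar y)\ge\Phi(y)+\langle g,\bar y-y\rangle_b.$$
Hence $w=g-\bar g$ satisfies $\langle y,w\rangle_b\ge0$. Write
$$y=(x\mathbf 1-Lv)-\beta^{-1}(Ax)L\mathbf 1-Lw.$$
The first term lies in $W\otimes H$ by balance, so it is orthogonal to $w$. Thus $Q(w)\le K\|Ax\|\|w\|$, and $\|w\|\le K\|Ax\|$. It follows that $y$, and therefore $\bar y$, lies within $K\|Ax\|$ of $x\mathbf 1-Lv$.

(iii) For $y'\in W\otimes H$,
$$\Phi(y')\ge\Phi(y)+\langle g,y'-y\rangle_b\ge\Phi(\bar y)+\langle\bar g,y'-\bar y\rangle_b-\langle w,y-\bar y\rangle_b.$$
Both $\|w\|$ and $\|y-\bar y\|$ are at most $K\|Ax\|$. ∎

Calls in different cells can be kept apart even at a fixed point. A *separating cycle* in a Euclidean space $E_0$ is a pair $\gamma\in E_0^m$, $\varphi\in\mathbb R^m$ such that $\sum b_i\gamma_i=0$ and, with $\eta=-L\gamma$,
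$$\Delta_{ij}:=\varphi_j-\varphi_i-\langle\gamma_i,\eta_j-\eta_i\rangle\ge0\qquad\text{whenever }\chi(i)=\chi(j),\tag{2.2}$$
with strict inequality when $i$ and $j$ lie in different cells.

**Lemma 2.5.** *There is a separating cycle in $\mathbb R$.*

*Proof.* Call $\gamma\in b^\perp$ *ordered* if $\operatorname{sgn}(\gamma_i-\gamma_j)=\operatorname{sgn}(\eta_i-\eta_j)$ whenever $\chi(i)=\chi(j)$. The zero vector is ordered. Choose an ordered $\gamma$ for which the partition $\mathcal P'$ by the values of $(\chi(i),\gamma_i)$ has as many classes as possible. Put $W'=W_{\mathcal P'}$.

Consider the linear map $\Theta(t,h)=h+Lh-t\mathbf 1$ from $\mathbb R\times b^\perp$ to $\mathbb R^m$. It is injective, since $\langle\Theta(t,h),h\rangle_b=\langle h,h\rangle_b+Q(h)$. Hence it is bijective.

Suppose $\Theta(t,h)\in W'$. Within a class of $\mathcal P'$ we then have $h_i-h_j=(-Lh)_i-(-Lh)_j$. So for small $\epsilon>0$ the vector $\gamma+\epsilon h$ is ordered, and its partition refines $\mathcal P'$. Maximality forces $h\in W'$.

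Thus $\Theta^{-1}W'\subset\mathbb R\times(W'\cap b^\perp)$. These spaces have the same dimension, so they are equal. Hence $\mathcal P'$ is balanced, and it refines $\mathcal P$.

For each label $a$, choose a continuous strictly increasing $\psi_a:\mathbb R\to\mathbb R$ with $\psi_a(\eta_i)=\gamma_i$ whenever $\chi(i)=a$. Then $\varphi_i=\int_0^{\eta_i}\psi_{\chi(i)}$ satisfies (2.2), strictly whenever $\eta_i\ne\eta_j$. ∎

**Lemma 2.6** (convex interpolation). *Suppose that a nonempty family $(y_k,g_k,f_k)\in H\times H\times\mathbb R$ satisfies $f_l\ge f_k+\langle g_k,y_l-y_k\rangle$ for all $k,l$. Then $g_k\in\partial\phi(y_k)$ for all $k$, where $\phi=\sup_k\,(f_k+\langle g_k,\cdot-y_k\rangle)$. If all $f_k$ vanish, the same holds for the indicator function of $\overline{\operatorname{conv}}\{y_k\}$.*

This standard fact is immediate from the definition of a subgradient.

For $0<\vartheta<\pi/2$ and $\delta>0$, let
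$$D(\vartheta,\delta)=\{re^{it}:\ |t|\le\vartheta,\ 0\le r\le\delta\sin(\vartheta-|t|)/\sin\vartheta\}.$$
This is the lens bounded by two circular arcs from $0$ to $\delta$, with half-angle $\vartheta$. Put $D(0,\delta)=[0,\delta]$ and $\alpha(\vartheta)=2-2\vartheta/\pi$.

**Lemma 2.7** (cf. [23]). *Fix $D=D(\vartheta,\delta)$. For every $n\ge1$ there are $\omega_1,\dots,\omega_J\in D$ and a unit vector $p\in\mathbb R^J$ such that*
$$\Big(\sum_jp_j^2|\omega_jP(\omega_j)|^2\Big)^{1/2}\ge c\,n^{-\alpha(\vartheta)}$$
*for all polynomials $P$ with $\deg P\le n$ and $P(0)=1$.*

*Proof.* Put $a=\alpha(\vartheta)$. The function $\psi(\omega)=(\omega/(\omega-\delta))^{1/a}$ maps the complement of $D$ in the Riemann sphere conformally onto the right half-plane, and $\psi(\infty)=1$.

Let $R$ be a polynomial with $\deg R\le n+1$ and $|R|\le1$ on $D$. The maximum principle gives $|R|\le|(1+\psi)/(1-\psi)|^{n+1}$ off $D$. On the circle $|\omega|=\frac\delta2(2n)^{-a}$ we have $|\psi|\le1/(2n)$ off $D$, so $|R|\le9$ on this circle. Cauchy's estimate gives $|R'(0)|\le Kn^a$.

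These polynomials span a finite-dimensional space. So there are finitely many $\omega_j\in D$ such that $\max_D|R|\le2\max_j|R(\omega_j)|$ on that space. By the Hahn–Banach theorem, $R'(0)=\sum\mu_jR(\omega_j)$ for some coefficients with $\sum|\mu_j|\le Kn^a$. Take $p_j^2=|\mu_j|/\sum_l|\mu_l|$ and $R(\omega)=\omega P(\omega)$, and apply the Cauchy–Schwarz inequality. ∎

An *$n$-query method* receives $x_0$, evaluates $T$ at points $x_1,\dots,x_n$, and returns $x_{n+1}$. Each $x_j$ is an arbitrary function of $x_0$ and of the values seen before. The method may depend on $\mathcal S$.

**Lemma 2.8.** *Suppose that for every finite list $\omega_1,\dots,\omega_J\in D(\vartheta,\delta)$, a scheme has an instance $(\psi_a)$ on a Euclidean space $E\supset\mathbb C^J$ such that $Ax=(\omega_jx_j)_j$ for $x\in\mathbb C^J$. Fix an $n$-query method started at $0$. Then there are such an instance, a unit vector $p\in E$ and a linear isometry $U:E\to H$ with the following property. The instance $\phi_a=\psi_a(U^*\cdot-p)$ has the fixed point $Up$, and the output of the method has residual at least $cn^{-\alpha(\vartheta)}$.*

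*Proof.* Take $\omega_j$ and $p$ from Lemma 2.7. The residual mapping of $(\phi_a)$ is $x\mapsto UA(U^*x-p)$. Put $\mathcal K_0=\{0\}$ and $\mathcal K_j=\operatorname{span}_{\mathbb R}\{Ap,\dots,A^jp\}$.

We construct $U$ while the method runs. When $x_j$ is produced, $U$ is already defined on $\mathcal K_{j-1}$. Let $Uk_j$ be the projection of $x_j$ onto $U\mathcal K_{j-1}$. For $j\le n$, extend $U$ isometrically to $\mathcal K_j$ so that the image of $\mathcal K_j\ominus\mathcal K_{j-1}$ is orthogonal to $x_1,\dots,x_j$, and answer $x_j-UA(k_j-p)$. For $j=n+1$, extend $U$ to $E$ in the same way.

Then $U^*x_j=k_j$ for every $j$, so all answers were correct. Finally, $p-k_{n+1}=P(A)p$ with $\deg P\le n$ and $P(0)=1$, and Lemma 2.7 applies. ∎

## 3. Main results

In this section $\mathcal S$ is a stable scheme with exponent $\alpha$, and $s=\alpha-1\in(0,1]$. We begin with an explicit scheme for the regularized equation
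$$Bp=0,\qquad B=A+\sigma(I-u),\quad\sigma>0,\ u\in H.$$

Fix $\lambda\ge1$. With a number of evaluations depending only on $\lambda$ and $\mathcal S$, one can compute from any $w$ a point $x=\tilde Jw$ such that
$$\|x+\lambda Ax-w\|\le\|Ax\|.\tag{3.1}$$
Indeed, $\Theta x=x+\lambda Ax-w$ is strongly monotone and Lipschitzian by Lemma 2.4(i). So, given $\epsilon>0$, a fixed number of steepest-descent steps from $w$ gives $\|\Theta x\|\le\epsilon\|Aw\|$. Since $\|Aw\|\le\|Ax\|+K(\|\Theta x\|+\lambda\|Ax\|)$, a small $\epsilon$ yields (3.1).

For $|\omega|<1$, write $q=1-\omega$ and
$$h(\omega)=(1+q^{-s})\Big(\frac\omega q+\frac\lambda2\Big)-\lambda=\sum_{k\ge1}h_k\omega^k.$$
The $h_k$ are positive. For small $\sigma$, define $\rho\in(0,1)$ by $h(\rho)+\lambda=1/\sigma$. Then $\delta:=1-\rho$ is comparable to $\sigma^{1/\alpha}$. Given $z\in H$, put $x_0=z$, $f=Bz/(1-\lambda\sigma)$ and
$$w_n=z+\lambda Az-\sum_{k=0}^{n-1}h_{n-k}\rho^{n-k}(Ax_k-Az+f),\qquad x_n=\tilde Jw_n,\qquad n\ge1.\tag{3.2}$$

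**Proposition 3.1.** *There are $\lambda,\sigma_*,K>0$, depending only on $\mathcal S$, with the following property. If $\sigma\le\sigma_*$ and $N\ge n_0:=\lceil1/\delta\rceil$, then the mean $z'$ of $w_{N-n_0+1},\dots,w_N$ and the zero $p$ of $B$ satisfy*
$$\sigma\|z'-p\|\le K\rho^{N/2}\|Bz\|+K\sigma^{1/4}\|Ap\|.\tag{3.3}$$

*Proof.* Until $\lambda$ is chosen in Step 4, constants without a subscript do not depend on it.

**Step 1.** We write down the linear relations. For $n\le0$, put $x_n=z$ and $w_n=z+\lambda Az$. Put $f_n=f$ for $n<0$ and $f_n=0$ for $n\ge0$. Define
$$a=\|Ap\|,\qquad r_n=Ax_n-Ap,\qquad\xi_n=w_n-p-\lambda Ap,\qquad v_n=v(x_n)-v(p),$$
$$\mathbf g_n=\bar g(x_n)-\bar g(p),\qquad\mathbf y_n=\bar y(x_n)-\bar y(p).$$
The choice of $\rho$ and $f$ gives $z+\lambda Az=u-h(\rho)(Az-f)$ and $p+\lambda Ap=u-h(\rho)Ap$. Together with (3.1) and Lemma 2.4(ii), this yields, for all $n\in\mathbb Z$,
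$$\xi_n=-\sum_{k\ge1}h_k\rho^k(r_{n-k}-f_{n-k}),\quad\mathbf g_n=v_n+\beta^{-1}r_n\mathbf 1,\quad\mathbf y_n=(\xi_n-\lambda r_n)\mathbf 1-Lv_n+e_n,\tag{3.4}$$
where $\|e_n\|\le K(\|r_n\|+a)$.

**Step 2.** We use convexity. The series $P(\omega)=1-q^s$ has nonnegative coefficients, with $P(0)=0$ and $P(1)=1$. Hence
$$M(\omega):=\frac1{1+q^{-s}}=1-\frac1{2-P(\omega)}=\sum_{k\ge1}\pi_k(1-\omega^k),\qquad\pi_k\ge0,\quad\sum_k\pi_k=\tfrac12.$$
Put $E_n=\Phi(\bar y(x_n))-\Phi(\bar y(p))-\langle\bar g(p),\mathbf y_n\rangle_b$. Lemma 2.4(iii) gives $E_n\ge-Ka^2$. Apply it also with $x=x_n$, once with $x'=x_{n-k}$ and once with $x'=p$. Combining these two inequalities with weights $\rho^k$ and $1-\rho^k$, we get
$$\langle\mathbf y_n-\rho^k\mathbf y_{n-k},\mathbf g_n\rangle_b\ge E_n-\rho^kE_{n-k}-K\|Ax_n\|^2.$$
Multiply by $\rho^{-n}$ and sum over $n\le N$. The sums converge absolutely, and the terms in $E$ telescope to $\sum_{N-k<n\le N}\rho^{-n}E_n$. Therefore
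$$\Sigma:=\sum_{n\le N}\rho^{-n}\sum_k\pi_k\langle\mathbf y_n-\rho^k\mathbf y_{n-k},\mathbf g_n\rangle_b\ge-KS,\qquad S:=\sum_{n\le N}\rho^{-n}(\|r_n\|^2+a^2).\tag{3.5}$$

**Step 3.** We bound $\Sigma$ from above. For $n>N$, replace $r_n,v_n,e_n$ by $0$ and redefine $\xi_n,\mathbf g_n,\mathbf y_n$ by (3.4). Nothing changes for $n\le N$, and $\mathbf g_n=0$ for $n>N$.

On the circle $|\omega|=\sqrt\rho$, put $\hat r(\omega)=\sum_n\rho^{-n}r_n\omega^n$, and do the same for the other sequences. With normalized arc measure, $\|\hat r\|_2^2=\sum\rho^{-n}\|r_n\|^2$. All the transforms are square integrable, and $\hat\xi=-h(\hat r-\hat f)$. By Parseval's identity, $\Sigma$ is the mean of $\operatorname{Re}\big(M\langle\hat{\mathbf y},\hat{\mathbf g}\rangle_b\big)$.

We have $|M|\le1$ and $M=|M|^2(1+\overline{q^{-s}})$. Also $|\arg q^{-s}|\le s\pi/2=\pi/2-\theta$, while $|\arg Q(\hat v)|\le\theta$. Consequently
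$$\operatorname{Re}\big(MQ(\hat v)\big)\ge|M|^2\operatorname{Re}Q(\hat v)\ge c|M|^2\|\hat v\|^2.$$
Using (3.4) and $\sum b_i\hat v_i=0$, we obtain pointwise
$$\begin{aligned}\operatorname{Re}\big(M\langle\hat{\mathbf y},\hat{\mathbf g}\rangle_b\big)&\le\operatorname{Re}\big(M\langle\hat\xi-\lambda\hat r,\hat r\rangle\big)-c|M|^2\|\hat v\|^2+K|M|\|\hat v\|(\|\hat r\|+\|\hat e\|)+K\|\hat e\|\|\hat r\|\\&\le\operatorname{Re}\big(M\langle\hat\xi-\lambda\hat r,\hat r\rangle\big)+K(\|\hat r\|^2+\|\hat e\|^2).\end{aligned}$$
Moreover,
$$M(h+\lambda)=\frac\omega q+\frac\lambda2,\qquad\operatorname{Re}\frac\omega q=\frac\delta{2|q|^2}-\frac12,\qquad|Mh|\le\frac{K_\lambda}{|q|}.$$
Integration gives
$$\Sigma\le-\frac\delta2\|\hat r/q\|_2^2-\frac{\lambda-1}2\|\hat r\|_2^2+K_\lambda\|\hat f\|_2\|\hat r/q\|_2+KS.\tag{3.6}$$

**Step 4.** We combine the bounds. Note that $S=\|\hat r\|_2^2+a^2\rho^{-N}/\delta$. Fix $\lambda$ so large that the second term of (3.6) absorbs the other multiples of $\|\hat r\|_2^2$ in (3.5) and (3.6). Young's inequality then gives
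$$\delta^2\|\hat r/q\|_2^2\le K(\|\hat f\|_2^2+a^2\rho^{-N}).$$
Choose $\sigma_*\le1$ so that $\lambda\sigma\le\frac12$ and $\delta\le\frac12$. Then $\|\hat f\|_2^2\le4\|Bz\|^2/\delta$. Since $|h|\le K|q|^{-1-s}$ and $|q|\ge\delta/2$,
$$\sigma^2\|\hat\xi\|_2^2\le K\sigma^2\delta^{-2s}\big(\|\hat r/q\|_2^2+\delta^{-2}\|\hat f\|_2^2\big)\le K\big(\delta^{-1}\|Bz\|^2+a^2\rho^{-N}\big).$$
As $\rho^{n_0-1}\ge\frac14$, the mean of $\|\xi_n\|^2$ over $N-n_0<n\le N$ is at most $4\delta\rho^N\|\hat\xi\|_2^2$. Hence
$$\sigma\|z'-p\|\le K\rho^{N/2}\|Bz\|+K\delta^{1/2}a+\sigma\lambda a.$$
Since $\alpha\le2$, we have $\delta^{1/2}\le K\sigma^{1/4}$, and (3.3) follows. ∎

The last term in (3.3) arises because merged calls need not coincide at $p$. The following recursion keeps this term small and turns (3.3) into a residual bound with no logarithmic loss.

**Proposition 3.2.** *There is $\tau_*\in(0,1)$, depending only on $\mathcal S$, with the following property. Let $0<\tau\le\tau_*$, $0\le t\le\tau^{1/10}$ and $B=A+t(I-u)$. From any $z$, at most $K\tau^{-1/\alpha}$ evaluations of $T$ produce a point $\mathcal R_\tau(B,z)$ such that, for every zero $p$ of $B$,*
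$$\|B\mathcal R_\tau(B,z)\|\le\tau\|z-p\|+\tau^{1/80}\|Ap\|.$$

*Proof.* Put $\tau_k=8^k\tau$, and let $l$ be the first index with $\tau_l\ge\tau^{1/10}$. By downward induction we construct procedures $R_k$ with
$$\|BR_k(B,z)\|\le\tau_k\|z-p\|+\epsilon_k\|Ap\|.\tag{3.7}$$
Here $\epsilon_l=0$ and $\epsilon_k=\frac{41}{40}\epsilon_{k+1}+K\tau^{1/40}$. Since $(41/40)^l\le8^{l/80}\le K\tau^{-9/800}$, all $\epsilon_k$ are at most $\tau^{1/80}$ when $\tau$ is small.

The procedure $R_k$ will add $\tau_k/4$ to the coefficient $t$ before calling $R_{k+1}$. So every coefficient that occurs is at most $2\tau^{1/10}$, which we may assume is at most $\sigma_*$.

All the operators $B$ that occur are $c$-inverse-strongly monotone with a common $c$. The iteration $z\leftarrow z-cBz$ therefore has nonincreasing residuals, whose squares sum to at most $c^{-2}\|z-p\|^2$. This gives $R_l$, with at most $K\tau^{-1/5}$ evaluations.

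Let $k<l$. Put $B'=B+\frac{\tau_k}4(I-z)$, let $p'$ be its zero, and put $d=\|z-p\|$. Monotonicity gives $\|z-p'\|\le d$ and
$$\|Ap'-Ap\|\le\|Bp'\|\le\tau_kd/4,\qquad\|Bx-Bp'\|\le\|B'x\|\quad\forall x.\tag{3.8}$$
Define $R_k(B,z)=z_3$ in three stages.

1. Put $z_1=R_{k+1}(B',z)$.
2. Obtain $z_2$ from Proposition 3.1 for $B'$, starting at $z_1$, with $N$ so large that $K\rho^{N/2}\le1/1280$. This takes at most $K\tau_k^{-1/\alpha}$ evaluations.
3. Put $z_3=R_{k+1}(B',z_2)$.

Then
$$\begin{aligned}\|B'z_3\|&\le8\tau_k\|z_2-p'\|+\epsilon_{k+1}\|Ap'\|\\&\le\tfrac1{40}\|B'z_1\|+(K\tau^{1/40}+\epsilon_{k+1})\|Ap'\|\le\tfrac15\tau_kd+\epsilon_k\|Ap'\|.\end{aligned}$$
By (3.8), $\|Bz_3\|\le(\frac15+\frac14+\frac14)\tau_kd+\epsilon_k\|Ap\|$. This proves (3.7).

Put $\mathcal R_\tau=R_0$. Since $2^l\le2\tau^{-3/10}$ and $\alpha\le2$, its cost is at most
$$K2^l\tau^{-1/5}+K\tau^{-1/\alpha}\sum_k(2\cdot8^{-1/\alpha})^k\le K\tau^{-1/\alpha}.\qquad∎$$

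We can now prove the main theorem.

**Theorem 3.3.** *Let $\mathcal S$ be a stable scheme with exponent $\alpha$. There are $c,K>0$ such that the following hold for every $n\ge1$.*

(i) *Some $n$-query method satisfies $\|x_{n+1}-Tx_{n+1}\|\le Kn^{-\alpha}d(x_0,\operatorname{Fix}(T))$ on every instance with a fixed point.*

(ii) *For every $n$-query method started at $0$, there is an instance with $d(0,\operatorname{Fix}(T))\le1$ and $\|x_{n+1}-Tx_{n+1}\|\ge cn^{-\alpha}$.*

(iii) *Let $\mathcal I$ be a set of labels. Suppose that $V\ne\{0\}$ and that some separating cycle has $\varphi_i=0$ whenever $\chi(i)\in\mathcal I$. Then in (ii) the functions $\phi_a$, $a\in\mathcal I$, can be taken to be indicator functions of polytopes.*

*Proof.* For large $n$, part (i) is Proposition 3.2 with $t=0$, since then $Ap=0$. For the remaining $n$, return $x_0$.

For the lower bounds, let $\mathcal S'$ be the scheme obtained from $\mathcal S$ by giving each cell its own label.

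**Step 1.** We show that for small $\delta$, every $\omega\in D(\theta,\delta)$ is an eigenvalue of $A$ for some complex-linear instance of $\mathcal S'$.

If $V=\{0\}$, there is only one cell. The function $\frac t2|y|^2$ on $\mathbb C$ gives the real eigenvalue $tb^T(I+tL)^{-1}\mathbf 1=\beta t+O(t^2)$. For $t\ge0$ these values cover $[0,\delta]$.

Now let $V\ne\{0\}$. Conjugating $z$ conjugates $Q(z)$, so we can choose $z^1\in V+iV$ with $Q(z^1)=e^{-i\theta}$. Choose also $z^2\in V$ with $Q(z^2)=1$. The vectors $a^k=Lz^k$ are constant on cells. For $t_1,t_2\ge0$, assign to the cell of $i$ the indicator function of the complex line
$$\mathbb C\,(1,-\sqrt{t_1}\,a_i^1,-\sqrt{t_2}\,a_i^2)\subset\mathbb C^3.$$
We look for an eigenvector $x=(1,\sqrt{t_1}\xi_1,\sqrt{t_2}\xi_2)$ with $g_i=(\Gamma_i,\sqrt{t_1}Z_i^1,\sqrt{t_2}Z_i^2)$. The relations (2.1) and $Ax=\omega x$ hold with $\omega=b^T\Gamma$ provided that, for all $i$ and for $k=1,2$,
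$$(LZ^k)_i-\xi_k=a_i^k\big(1-(L\Gamma)_i\big),\qquad b^TZ^k=\xi_k\,b^T\Gamma,\qquad\Gamma_i=t_1\overline{a_i^1}Z_i^1+t_2\overline{a_i^2}Z_i^2.$$

At $t=0$, this system has the solution $\Gamma=0$, $Z^k=z^k$, $\xi_k=0$. Its linearization there is invertible, because $LZ=\xi\mathbf 1$ and $b^TZ=0$ imply $Q(Z)=0$. The implicit function theorem gives an analytic solution near $t=0$, with
$$\omega=t_1e^{i\theta}+t_2+O(|t|^2).$$
When $t_1=0$, the equations for $\Gamma,Z^2,\xi_2$ have real coefficients, so $\omega$ is real. This settles the case $\theta=0$.

If $\theta>0$, the map $t\mapsto\omega$ has a local inverse, and
$$t_1=\operatorname{Im}\omega\,\Big(\frac1{\sin\theta}+O(|\omega|)\Big),\qquad t_2=|\omega|\frac{\sin(\theta-\arg\omega)}{\sin\theta}+O(|\omega|^2).\tag{3.9}$$
On the upper half of the lens, the leading term of $t_2$ is at least $|\omega|^2/\delta$. So $t_1,t_2\ge0$ there when $\delta$ is small. The conjugate instances cover the lower half.

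**Step 2.** We join the functions of different cells without changing what the method sees. Direct sums of the instances from Step 1 satisfy the hypothesis of Lemma 2.8. This gives an instance $(\phi'_{[i]})$ of $\mathcal S'$ on $H$ with a fixed point of norm one, on which the method has residual at least $cn^{-\alpha}$. Here $[i]$ is the cell of $i$.

Let $X$ be the finite set consisting of the queries, the output and that fixed point. Take a separating cycle, and place $E_0$ in $H$ orthogonally to all $x$, $y_i(x)$, $g_i(x)$ with $x\in X$. For $R>0$ and $x\in X$, put
$$\tilde y_i(x)=y_i(x)+R\eta_i,\qquad\tilde g_i(x)=g_i(x)+R\gamma_i,\qquad\tilde f_i(x)=\phi'_{[i]}(y_i(x))+R^2\varphi_i.$$
For $\chi(i)=\chi(j)$ and $x,x'\in X$, the quantity
$$\tilde f_j(x')-\tilde f_i(x)-\langle\tilde g_i(x),\tilde y_j(x')-\tilde y_i(x)\rangle$$
equals its value at $R=0$ plus $R^2\Delta_{ij}$. If $[i]=[j]$, both terms are nonnegative. Otherwise $\Delta_{ij}>0$. So all these finitely many quantities are nonnegative for large $R$.

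Lemma 2.6 gives one function $\phi_a$ for each original label, with $\tilde g_i(x)\in\partial\phi_{\chi(i)}(\tilde y_i(x))$. Also $\tilde y(x)=x\mathbf 1-L\tilde g(x)$ and $\sum b_i\tilde g_i(x)=\sum b_ig_i(x)$. Hence this instance of $\mathcal S$ gives the same values of $T$ on $X$ as the instance of $\mathcal S'$. This proves (ii).

In case (iii), the $\phi'_{[i]}$ are indicator functions. So $\tilde f_i=0$ whenever $\chi(i)\in\mathcal I$, and the second part of Lemma 2.6 applies. ∎

Step 2 may destroy common minimizers. A different construction preserves them, at the price of a weaker bound.

**Theorem 3.4.** *Let $\mathcal S$ be stable and irreducible, with $\theta>0$. There are $\alpha'<2$ and $c>0$ such that every $n$-query method started at $0$ has residual at least $cn^{-\alpha'}$ on some instance whose functions have a common minimizer of norm one.*

*The functions can be taken to be indicator functions if there is a separating cycle with $\varphi=0$, $\gamma\ne0$ and $\langle\gamma_i,\eta_i\rangle\le0$ for all $i$.*

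*Proof.* Take a separating cycle and put $\kappa_i=2\varphi_i-\langle\gamma_i,\eta_i\rangle$. After adding a large constant to all $\varphi_i$, we have
$$\varphi_i\ge0,\quad\kappa_i\ge0,\quad b^T\kappa>0,\quad(\sqrt{\varphi_i}-\sqrt{\varphi_k})^2<\Delta_{ik}\quad\text{for }i\ne k,\ \chi(i)=\chi(k).\tag{3.10}$$
The cycle in the second assertion satisfies (3.10) as it stands, since then $b^T\kappa=Q(\gamma)$.

Choose $z\in V+iV$ with $Q(z)=e^{-i\theta}$. For $\Gamma\in\mathbb C^m$ and real $w$, put
$$c_{ik}=\Gamma_i\,\overline{1-(L\Gamma)_k}-w\,z_i\overline{(Lz)_k}.$$
For small real $t,w$, the real implicit function theorem solves the equations $c_{ii}=t\kappa_i$ with $\Gamma=O(|t|+|w|)$. Moreover,
$$\omega:=b^T\Gamma=t\,b^T\kappa+we^{i\theta}+O(t^2+w^2),$$
and $\omega$ is real when $w=0$.

Fix a small $\epsilon>0$. Inverting as in (3.9), we see that the parameters $0\le w\le\epsilon t\le\epsilon^2$ cover the upper half of some lens $D(\vartheta,\delta)$ with $\vartheta>0$. Conjugating $\Gamma$ and $z$ covers the lower half. In this range,
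$$|c_{ik}-t\kappa_i|\le K(t^2+w)\le K\epsilon t,$$
with $K$ independent of $\epsilon$.

Let $\omega_1,\dots,\omega_J$ lie in this lens, with corresponding data $t_j,w_j,\Gamma^j,z^j$. For $x\in\mathbb C^J$, put $N(x)=(\sum t_j|x_j|^2)^{1/2}$. In the real Euclidean space $E=\mathbb C^J\times\mathbb C^J\times E_0$, define
$$g_i(x)=\big((\Gamma_i^jx_j)_j,\ (\sqrt{w_j}\,z_i^jx_j)_j,\ N(x)\gamma_i\big),\quad y_i(x)=(x,0,0)-(Lg(x))_i,\quad f_i(x)=\varphi_iN(x)^2.$$

Write $N=N(x)$ and $N'=N(x')$. Then $\langle g_i(x),y_i(x)\rangle=2\varphi_iN^2$. The Cauchy–Schwarz inequality gives
$$\langle g_i(x),y_k(x')\rangle\le(\kappa_i+\langle\gamma_i,\eta_k\rangle+K\epsilon)NN'=(\varphi_i+\varphi_k-\Delta_{ik}+K\epsilon)NN'$$
for $\chi(i)=\chi(k)$, and the term $K\epsilon$ is absent when $i=k$. By (3.10), for small $\epsilon$ the right side is at most
$$2\sqrt{\varphi_i\varphi_k}\,NN'\le f_i(x)+f_k(x').$$
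These are the inequalities required in Lemma 2.6.

The resulting instance satisfies $A(x,0,0)=((\omega_jx_j)_j,0,0)$. The data at $x=0$ show that the origin minimizes all its functions. If $\varphi=0$, they can be taken to be indicator functions. Lemma 2.8 completes the proof, with $\alpha'=\alpha(\vartheta)$. ∎

Next we return to problem (1.1). Let $F:H\to H$ be Lipschitzian and strongly monotone. Fix $\mu>0$ such that $I-\mu F$ is a contraction, with constant $\varkappa<1$. Put $\epsilon=(1-\varkappa)/4$ and $t_k=2^{-k}t_0$, where $t_0>0$ satisfies $\epsilon t_0\le\tau_*$ and $t_0^9\le\epsilon$. Given $z_0\in H$, consider the hybrid steepest-descent scheme
$$u_k=(I-\mu F)z_k,\qquad B_k=A+t_k(I-u_k),\qquad z_{k+1}=\mathcal R_{\epsilon t_k}(B_k,z_k).\tag{3.11}$$

**Theorem 3.5.** *Let $T$ be given by an instance of a stable scheme, with $\operatorname{Fix}(T)\ne\emptyset$. Then $z_k$ converges strongly to the solution $\tilde x$ of (1.1). Moreover, $\|z_k-Tz_k\|=O(n_k^{-\alpha})$, where $n_k$ is the total number of evaluations of $T$ used to reach $z_k$.*

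*Proof.* Put $\tilde u=(I-\mu F)\tilde x$, so that $\tilde x=P_{\operatorname{Fix}(T)}\tilde u$. For a maximal monotone operator $A$ with zeros, $(I+t^{-1}A)^{-1}\tilde u$ converges strongly to $P_{A^{-1}0}\tilde u$ as $t\downarrow0$ [5, Chapter 23].

Let $p_k=(I+t_k^{-1}A)^{-1}u_k$ be the zero of $B_k$, and put $d_k=\|z_k-\tilde x\|$. Resolvents are nonexpansive, so $\|p_k-\tilde x\|\le\varkappa d_k+o(1)$. Since $Ap_k=t_k(u_k-p_k)$, Proposition 3.2 gives
$$\|z_{k+1}-p_k\|\le t_k^{-1}\|B_kz_{k+1}\|\le\epsilon\|z_k-p_k\|+(\epsilon t_k)^{1/80}\|u_k-p_k\|.$$
Therefore $d_{k+1}\le(\varkappa+2\epsilon+o(1))d_k+o(1)$, and $d_k\to0$. The same display gives $\|Az_{k+1}\|=O(t_k)$. Finally, $n_{k+1}=O(t_k^{-1/\alpha})$ by summing a geometric series. ∎

This applies to the problem of [13] when its single-valued constraint operators are gradients of convex functions on $H$ and its maximal monotone operators are subdifferentials. Take $T=P_C(I-\lambda\nabla f)\Lambda^NG$, with $0<\lambda\operatorname{Lip}(\nabla f)<2$. If the constraints have a common solution, then $\operatorname{Fix}(T)$ is their common solution set [13, Proposition 2.7]. Scheme (3.11) requires no assumption of asymptotic regularity.

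We now compute exponents. We say that a class of mappings has *optimal order* $n^{-\alpha}$ if statements (i) and (ii) of Theorem 3.3 hold within that class.

**Corollary 3.6.** *Extend a list of labels $\chi(1),\dots,\chi(m)$ periodically, and let $d$ be its least period. The mappings $J_{\phi_{\chi(m)}}\cdots J_{\phi_{\chi(1)}}$ have optimal order $n^{-\alpha}$, where $\alpha=\min\{2,1+2/d\}$. If $\chi(i)\ne\chi(i+1)$ for all $i\in\mathbb Z$, the same holds for the products of projections $P_{C_{\chi(m)}}\cdots P_{C_{\chi(1)}}$.*

*Proof.* Here $b=\mathbf 1$ and $(Lg)_i=g_1+\dots+g_i$. We read indices modulo $m$. The partition into residue classes modulo $d$ is balanced, because a $d$-periodic vector with zero sum has $d$-periodic partial sums.

Conversely, let $i,j$ lie in one cell. For $g\in V$, the identity $(Lg)_{i-1}=(Lg)_i-g_i$ gives $(Lg)_{i-1}=(Lg)_{j-1}$. Also $W=\mathbb R\mathbf 1\oplus LV$, by a dimension count and because $(Lg)_m=0$. Hence $i-1$ and $j-1$ lie in one cell. Repeating this shows that $j-i$ is a period of $\chi$. So the cells are the residue classes modulo $d$.

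For $d=1$ we have $V=\{0\}$. For $d\ge2$, the vectors $(e^{2\pi ikj/d})_j$, $1\le k<d$, diagonalize $Q$ on $V+iV$. The diagonal values are positive multiples of
$$(1-e^{-2\pi ik/d})^{-1}=\tfrac12-\tfrac i2\cot(\pi k/d).$$
Thus $\theta=\pi/2-\pi/d$ and $\alpha=1+2/d$.

For projections we need a separating cycle with $\varphi=0$. Let $C_a$ be Euclidean balls of small radius $\epsilon$, centered at orthonormal vectors $e_a$. Brouwer's theorem gives a cycle $y_i=P_{C_{\chi(i)}}y_{i-1}$. The unit outer normal at $y_i$ is
$$n_i=(e_{\chi(i-1)}-e_{\chi(i)})/\sqrt2+O(\epsilon).$$

Suppose $y_i=y_j$. Then $\chi(i)=\chi(j)$ and $n_i=n_j$, so $\chi(i-1)=\chi(j-1)$. The vector $y_{i-1}-y_{j-1}=\epsilon(n_{i-1}-n_{j-1})$ is a multiple of $n_i$ and is orthogonal to $n_{i-1}+n_{j-1}$. Since $\langle n_i,n_{i-1}+n_{j-1}\rangle\le-1+O(\epsilon)$, this vector vanishes. Repeating the argument shows that $d$ divides $j-i$.

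So calls in different cells have different points $y_i$. By strict convexity of the balls, $\gamma_i=y_{i-1}-y_i$ and $\varphi=0$ form a separating cycle, and Theorem 3.3(iii) applies. ∎

**Corollary 3.7.** *Let $k\ge3$ and $T=P_{C_1}P_{C_2}\cdots P_{C_{k-1}}P_{C_k}P_{C_{k-1}}\cdots P_{C_2}$.*

(i) *For closed convex sets, the optimal order is $n^{-1-1/(k-1)}$.*

(ii) *For closed affine sets, Theorem 3.3(i) holds with $\alpha=2$.*

(iii) *For closed convex sets with a common point in the unit ball, Theorem 3.3(ii) holds with some exponent $\alpha'<2$.*

*Proof.* Part (i) is Corollary 3.6 with $d=2k-2$.

In (ii), $T$ maps into $C_1$. On $C_1$ it is affine, and its linear part is self-adjoint with spectrum in $[0,1]$. So it is a single elementary step there. Start the method of Theorem 3.3(i) at $Tx_0$. It forms only affine combinations of earlier points and values of $T$, so it stays in $C_1$.

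For (iii), take $C_4=\dots=C_k=H$, which leaves the irreducible list $2,3,2,1$. In $\mathbb R^2$, put
$$\eta_0=\eta_4=0,\quad\eta_1=(1,0),\quad\eta_2=(0,4),\quad\eta_3=(2,1),\qquad\gamma_i=\eta_{i-1}-\eta_i,\quad\varphi=0.$$
Then $\Delta_{13}=\Delta_{31}=1$ and $(\langle\gamma_i,\eta_i\rangle)_i=(-1,-16,-1,0)$. Theorem 3.4 applies. ∎

**Corollary 3.8.** *Fix $0<\nu_j<2\zeta_j$ for $j=1,2$. Consider the mappings $G$ in (1.2), where $F_j$ is the $\zeta_j$-inverse-strongly monotone gradient of a convex function on $H$. Their optimal order is $n^{-\alpha}$, with*
$$\alpha=2-\frac2\pi\arcsin\Big(\frac12\sqrt{\frac{\nu_1}{\zeta_1}+\frac{\nu_2}{\zeta_2}}\Big).$$
*For the subclass with $C$ affine, Theorem 3.3(i) holds with $\alpha=2$.*

*Proof.* There are four calls, and only calls 2 and 4 share a label. Take $C=[0,1]$, $\nu_2F_2\equiv-2$ and $\nu_1F_1\equiv2$. The cycle $0\mapsto2\mapsto1\mapsto-1\mapsto0$ has $g_2=1$ and $g_4=-1$. By Lemma 2.4(ii), the scheme is irreducible. With $\gamma=g$ and $\varphi=0$ we get $\Delta_{24}=\Delta_{42}=1$, so Theorem 3.3(iii) applies to the label of $C$.

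Put $\ell_j=\nu_j/\zeta_j$ and $\ell=\ell_1+\ell_2$. For $z\in V+iV$, put $u_i=b_iz_i$, $X=u_1+u_2$ and $Y=u_1-u_3$. Since $\sum u_i=0$,
$$Q(z)=P-X\overline Y,\qquad P=\frac{|u_1|^2}{\ell_2}+\frac{|u_3|^2}{\ell_1}+|X|^2\ge\frac{|Y|^2}\ell+|X|^2\ge\frac2{\sqrt\ell}|XY|.$$
Equality can hold throughout with any prescribed argument of $X\overline Y$. Hence $\sin\theta=\sqrt\ell/2$.

If $C$ is affine, then $G|_C$ is a composition of two elementary steps on $C$. For that scheme $\dim V\le1$, so $\theta=0$. Start the method at $Gx_0$. ∎

**Remark 3.9.** For an irreducible stable scheme, Theorems 3.3 and 3.4 show that $O(n^{-2})$ is attainable on all instances with a common minimizer exactly when $\theta=0$. When $\theta>0$ and labels are repeated, we have not determined whether a common minimizer permits an exponent larger than $\alpha$.
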